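# Two-Stage Estimation of Semiparametric Regression Models for Semi-Competing Risks Data with an Unspecified Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the copula-based regression model for semi-competing risks data when the copula is unknown and subject to no parametric, Archimedean or symmetry restriction. We first determine which marginals of the non-terminal event the data cannot distinguish from the true one: a change of copula can absorb only a change of link function, and only within explicit limits. We then propose a two-stage least squares estimator for models with at least one continuous covariate. If the linear predictor is randomly updated during follow-up, the estimated regression coefficients are $\sqrt n$-consistent and asymptotically normal. The baseline function, up to a constant factor, and the identifiable part of the copula are estimated at the same rate. With baseline covariates alone, the ratios of the coefficients keep this rate. Their common scale is then identified under a mild condition, but cannot be estimated uniformly at a rate faster than $1/\log n$. Finally, we construct tests that separate misspecification of the copula from misspecification of the marginal, a problem posed by Arachchige, Chen and Zhou (2023).

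## 1 Introduction

Many clinical studies follow each patient for two events. A *non-terminal* event, such as relapse, leaves the patient under observation, while a *terminal* event, usually death, ends it. Such data are called *semi-competing risks* data (Fine et al., 2001). Let $T$ and $D$ be the two event times and $Z$ the covariates. Because $D$ censors $T$ and is associated with it, standard survival methods do not estimate the effect of $Z$ on $T$.

Copula-based models address this by joining the marginal survival functions $S_T(t|Z)$ and $S_D(d|Z)$ through a copula. The copula is taken from a parametric family in early work (Fine et al., 2001; Wang, 2003; Peng and Fine, 2007) and in recent work with nonparametric marginals (Sobhan and Acar, 2026). Chen (2012) used semiparametric transformation models for the marginals and maximized the full likelihood.

Arachchige, Chen and Zhou (2023), hereafter ACZ, fitted the same model in two stages, which protects the estimate of $S_D$ from a wrong copula. The estimate of $S_T$ is not protected. In their simulations, fitting a Clayton copula to Gumbel data biases a unit coefficient by 0.078, against 0.195 for the one-stage estimator. They left open how to tell a wrong copula from a wrong model for $S_T$.

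Less is known when the dependence is unspecified. Artificial censoring handles location-shift models on a known time scale (Lin et al., 1996; Peng and Fine, 2006), and Ding et al. (2009) extended it to more flexible marginals. For ordinary competing risks, Heckman and Honoré (1989) and Lee (2006) proved identification from rich covariate variation. Under exclusion restrictions, Shih et al. (2026) identified ratios of covariate effects and Tedesco (2026) identified an Archimedean generator. To our knowledge, there is no $\sqrt n$ theory for the model of Chen and ACZ when both the baseline function and the copula are unknown.

In this article, we provide such a theory. We keep the first stage of ACZ and use it to compare subjects who have survived to the same conditional quantile of $D$. Among these subjects, the copula affects the distribution of $T$ only through an unknown link function. The second stage estimates this link at all quantiles, together with the regression parameters.

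This approach has three consequences. First, it gives a sharp description of what the data identify (Theorem 1). Second, it gives $\sqrt n$ inference without a copula model, an exclusion restriction, a censoring model or a bandwidth (Theorems 2 and 3), and it shows when that rate is unattainable (Theorem 4). Third, it answers the question of ACZ (Theorem 5). The regression structure can be tested whatever the copula, and the copula family can be tested whatever the link. Small errors in the link cannot be detected without trusting the copula.

Several ingredients have precedents. Matching subjects on a residual of $D$ is the idea behind artificial censoring. Unknown transformations and links were estimated by Ichimura (1993), Horowitz (1996) and Chiappori et al. (2015). In the single-event mixed proportional hazards model, the scale of the coefficients is identified at the time origin (Elbers and Ridder, 1982) and is hard to estimate (Hahn, 1994; Ishwaran, 1996). Hausman and Woutersen (2014) showed that time-varying regressors restore the $\sqrt n$ rate there. Their result, which concerns unknown frailty rather than dependent censoring, is the closest precedent for Theorem 3.

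Section 2 presents the model, the estimator and the theorems. Section 3 evaluates the identification bounds in the simulation design of ACZ, and Section 4 concludes. Proofs are in the Supplement.

## 2 Method

### 2.1 Model specification

Let $A$ be the administrative censoring time, and put $C=D\wedge A$, $X=T\wedge C$, $\delta_D=1(D\le A)$ and $\delta_T=1(T\le C)$. We observe $n$ independent copies of $(X,C,\delta_T,\delta_D,Z)$.

The covariate $Z(t)\in\mathbb R^p$ is external and may be updated at scheduled times $0=s_0<s_1<\dots<s_m<s_{m+1}=\infty$. It equals $Z_j$ on $(s_j,s_{j+1}]$, and $Z=(Z_0,\dots,Z_m)$. Baseline covariates correspond to $m=0$. The model is

$$\mathbb P(T>t,D>d|Z)=\mathbb C\{S_T(t|Z),S_D(d|Z)\},\tag{1}$$

$$S_T(t|Z)=\exp[-G\{\Lambda(t|Z)\}],\qquad \Lambda(t|Z)=\Lambda_{\beta,R}(t|Z)=\int_0^te^{\beta^\top Z(s)}\,dR(s).\tag{2}$$

This is the model of ACZ, except that the copula $\mathbb C$ is unknown. The link $G$ may also be unknown. When $G(x)=x$, the entries of $\beta$ are log hazard ratios. We assume the following.

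- **(A1)** Given $Z$, $A$ is independent of $(T,D)$. For some $\xi\in(0,\infty]$, we have $A\le\xi$ and $\mathbb P(A>t|Z)>0$ almost surely for every $t<\xi$.
- **(A2)** $Z$ has compact support $\mathcal Z$. Both $R$ and $G$ increase continuously and strictly from $0$ to $\infty$. The function $S_D(d|z)$ is jointly continuous and decreases strictly in $d$ from $1$ to $0$.
- **(A3)** $\mathbb C$ has a density that is positive almost everywhere.

Put $L=\Lambda(T|Z)$ and $V=S_D(D|Z)$. The pair $(L,V)$ is independent of $(Z,A)$. Define

$$H(x,v)=\mathbb P(L\le x|V\le v)=1-\mathbb C(e^{-G(x)},v)/v,$$

which is continuous and strictly increasing in $x$.

Let $N(t)=1(X\le t,\delta_T=1)$ and $Y(d)=1(C\ge d)$. If $t\le d$ and $Y(d)=1$, then $N(t)=1(T\le t)$. Also, $D\ge d$ exactly when $V\le S_D(d|Z)$. Hence

$$\mathbb E\{N(t)\mid Y(d)=1,Z\}=H\{\Lambda(t|Z),S_D(d|Z)\},\qquad t\le d<\xi.\tag{3}$$

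### 2.2 Identification without a copula model

Let $\tilde S(t|z)$ be jointly continuous and strictly decreasing in $t$ from $1$ to $0$. We call $\tilde S$ *compatible* if, for some copula, replacing $S_T$ by $\tilde S$ and $\mathbb C$ by that copula leaves the law of the observed data unchanged. Define

$$\bar\Lambda(v)=\max_{z\in\mathcal Z}\Lambda\{S_D^{-1}(v|z)\,|\,z\},\qquad B=\bar\Lambda(V),$$

$$F_-(x)=\mathbb P(L\le x,L<B),\qquad F_+(x)=\mathbb P(L\wedge B\le x).$$

Thus $B$ is the largest value of $L$ that could be seen before death, over all covariate values. The functions $F_\pm$ are the bounds of Peterson (1976) for $(L,B)$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If $\tilde S$ is compatible, then for each $v\in(0,1)$ there is a continuous, strictly increasing $F_v$ such that $1-\tilde S(t|z)=F_v\{\Lambda(t|z)\}$ whenever $S_D(\xi|z)<v\le S_D(t|z)$.*

*(ii) If in addition $\xi=\infty$, then $1-\tilde S=F(\Lambda)$ for a single continuous, strictly increasing distribution function $F$. Moreover, $F-F_-$ is nondecreasing and $F\le F_+$.*

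*(iii) Conversely, let $F$ be a continuous, strictly increasing distribution function on $[0,\infty)$, with $F-F_-$ nondecreasing and $F<F_+$ on $(0,\infty)$. Then $1-F(\Lambda)$ is compatible, for any $\xi$.*

The proof does not use the regression form of $\Lambda$. So with unlimited follow-up, a wrong marginal model can be offset by a change of copula only if its error lies in the link.

**Corollary 1.** *Assume (A1)–(A3), $m=0$, and that $\mathcal Z$ lies in no hyperplane. Let $\tilde S$ be compatible and of the form (2), with parameters $(\tilde\beta,\tilde R,\tilde G)$ satisfying (A2).*

*(i) There is $c>0$ with $\tilde\beta=c\beta$.*

*(ii) Suppose that $G$ and $\tilde G$ have finite positive derivatives at zero and that, for some $z\in\mathcal Z$,*

$$\limsup_{t\downarrow0}\frac{\log\mathbb P(T\wedge D\le t|z)}{\log\mathbb P(T\le t,T<D|z)}=1.\tag{4}$$

*Then $\tilde\beta=\beta$. If $\mathcal Z$ also contains a segment on which $\beta^\top z$ is not constant, then $\tilde R=aR$ on $[0,\xi)$ for a constant $a$.*

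Condition (4) involves only observable probabilities. It holds when both cause-specific hazards have finite limits at time zero and the limit for $T$ is positive.

### 2.3 The two-stage estimation procedure

From now on $\xi<\infty$. We consider two cases.

- **Case F (fixed covariates):** $m=0$.
- **Case U (updated covariates):** $s_m<\xi$, and $\beta^\top(Z_j-Z_{j-1})$ is not almost surely constant for at least one $j$.

#### 2.3.1 The first stage estimation of $S_D$

As in ACZ, we fit a transformation model with a known smooth link to the data $(C_i,\delta_{D,i},Z_i)$ by maximum likelihood. This gives $(\hat\beta_D,\hat R_D)$ and hence $\hat S_D$. Any other estimator satisfying (C4) below may be used.

#### 2.3.2 The second stage estimation of $(\beta,R,H)$

Fix $0<t_0<t_1<\xi$ with $t_0<s_1$ and $s_m<t_1$, and let

$$\mathcal W=\{(t,d):t_0\le t\le t_1,\ t\le d\le\xi\}.$$

For a constant $M$, let $\Theta$ consist of all $\theta=(\beta,R,H)$ with the following properties.

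- $|\beta|\le M$, and $|\beta_1|=1$ in Case F.
- $R$ is nonnegative, nondecreasing and $M$-Lipschitz on $[t_0,t_1]$, with $\int_{t_0}^{s_1\wedge t_1}R(t)\,dt=1$.
- $H:\mathbb R^2\to\mathbb R$ is nondecreasing in its first argument. Its derivatives of orders zero to two are bounded by $M$, and those of order two are $M$-Lipschitz.

Motivated by (3), we take $\hat\theta=(\hat\beta,\hat R,\hat H)$ to be a minimizer over $\Theta$ of

$$Q_n(\theta)=\frac1n\sum_{i=1}^n\int_{\mathcal W}Y_i(d)\Big[N_i(t)-H\{\Lambda_{\beta,R}(t|Z_i),\hat S_D(d|Z_i)\}\Big]^2.$$

Integrals over $\mathcal W$ are with respect to Lebesgue measure. We write $\hat\Lambda=\Lambda_{\hat\beta,\hat R}$.

**Remark 1.** Replacing $\Lambda$ by $k\Lambda^c$ and $H(x,v)$ by $H\{(x/k)^{1/c},v\}$ does not change (3). Let $\theta^0=(\beta^0,R^0,H^0)$ and $\Lambda^0$ denote the truth after the replacement that meets the normalizations in $\Theta$. In Case U we take $c=1$, so that $\beta^0=\beta$. In Case F we take $c=1/|\beta_1|$, so that $\beta^0=\beta/|\beta_1|$. In both cases, $v\{1-H^0(x,v)\}$ is the copula with its first argument monotonically relabeled.

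### 2.4 Asymptotic properties of the two-stage estimator

Let $\mathcal R_z=\{(\Lambda^0(t|z),S_D(d|z)):(t,d)\in\mathcal W\}$ and $\mathcal R=\bigcup_z\mathcal R_z$. Define a measure on $\mathcal R$ by

$$\mu(\cdot)=\mathbb E\int_{\mathcal W}Y(d)\,1\{(\Lambda^0(t|Z),S_D(d|Z))\in\cdot\}.$$

We require the following conditions.

- **(C1)** On $(0,\infty)$, $R$ is $C^1$ and $G$ is $C^3$, both with positive derivative. On the open unit square, $\mathbb C$ is $C^3$ with positive density.
- **(C2)** The first covariate $W$ is constant in time, and $\beta_1\neq0$. Given the other covariates $Z^\circ$, it has a density bounded below by a positive constant on a fixed open interval $I$. If $b^\top Z_j$ is almost surely constant for each $j$, then $b=0$.
- **(C3)** $\mathbb P(A=\xi|Z)$ is bounded away from zero, and $\partial_dS_D$ is continuous and negative on $[t_0,\xi]\times\mathcal Z$.
- **(C4)** Uniformly on $[t_0,\xi]\times\mathcal Z$,
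$$\hat S_D(d|z)-S_D(d|z)=q(d,z)^\top\hat\delta(d)+O_p(n^{-1}),\qquad \sqrt n\,\hat\delta(d)=n^{-1/2}\sum_{i}\psi_i(d)+o_p(1).$$
Here $q$ is a bounded nonrandom vector function and $\sqrt n\,\hat\delta$ is asymptotically tight in the supremum norm. Each $\psi_i$ is the same mean-zero function of the $i$th observation, with $\sup_d\mathbb E|\psi_i(d)|^2<\infty$.
- **(C5)** The sets $\mathcal R_z$ contain a common open rectangle $\mathcal O$, and $\theta^0$ satisfies strictly all bounds involving $M$.

Condition (C1) imposes nothing at the edges of the square. It covers the Clayton copula with positive parameter, the Frank, Gumbel, Gaussian and $t$ copulas, their finite mixtures, and smooth asymmetric copulas with positive density. Condition (C2) is the usual requirement for an index model with an unknown link.

Under their regularity conditions, Zeng and Lin (2006) showed that $\sqrt n(\hat\beta_D-\beta_D,\hat R_D-R_D)$ is asymptotically linear and converges weakly in the supremum norm; see also Section S3 of ACZ. A Taylor expansion then gives (C4), where $\hat\delta(d)$ collects $\hat\beta_D-\beta_D$ and the values of $\hat R_D-R_D$ at $d,s_1,\dots,s_m$.

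Condition (C5) holds when $t_0$ is small and $M$ is large. For its first part, take $v_0\in(\max_zS_D(\xi|z),1)$ and then a small $x_0>0$. For small $t_0$, a neighborhood of $(x_0,v_0)$ lies in every $\mathcal R_z$, and this property survives the normalization.

For the second part, note that $H^0$ matters only near $\mathcal R$. We compose each of its arguments with a smooth increasing map that is the identity near the relevant range and sends $\mathbb R$ into a compact part of the domain. This gives a version of $H^0$ on $\mathbb R^2$ with three bounded derivatives and $\partial_xH^0>0$, which we use throughout.

**Theorem 2.** *Assume (A1)–(A3) and (C1)–(C5), in Case F or Case U. Then, in probability, $\hat\beta\to\beta^0$, $\hat R\to R^0$ uniformly on $[t_0,t_1]$, and $\hat H\to H^0$ uniformly on $\mathcal R$ together with its first two derivatives.*

**Theorem 3.** *Under the same conditions, in the Hilbert space $\mathbb R^p\times L^2([t_0,t_1]\times\mathcal Z,\,dt\times\mathbb P_Z)\times L^2(\mu)$,*

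$$\sqrt n\,(\hat\beta-\beta^0,\ \hat\Lambda-\Lambda^0,\ \hat H-H^0)=n^{-1/2}\sum_{i=1}^n\Phi_i+o_p(1).$$

*The $\Phi_i$, given in Section S3, are independent and identically distributed, have mean zero and finite second moment, and do not depend on $M$. The left side therefore converges weakly to a centered Gaussian element. In particular, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal in Case U.*

For inference, retain each subject independently with probability $1/2$, and repeat both stages on this half sample to obtain $\hat\theta^*$. Section S5 shows that the conditional law of $\sqrt n(\hat\beta^*-\hat\beta,\hat\Lambda^*-\hat\Lambda,\hat H^*-\hat H)$ consistently estimates the Gaussian limit. Under a Cox marginal in Case U, this gives confidence intervals for all hazard ratios, including those of covariates that never change. In Case F, it gives intervals for ratios of coefficients and tests that a coefficient is zero.

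The next theorem shows that the normalization in Case F cannot be removed, although Corollary 1 identifies the scale.

**Theorem 4.** *Let $m=0$ and $\xi<\infty$, and assume (A1)–(A2). Consider a Gumbel copula with parameter $\alpha>1$, with $S_T(t|z)=\exp(-te^{\beta^\top z})$, $S_D(d|z)=\exp(-de^{\beta_D^\top z})$ and $\beta\ne0$. There is $\eta>0$ such that, for each large $n$, a second model has the following properties.*

- *It has the same $S_D$ and the same law of $(Z,A)$.*
- *Its marginal for $T$ is a Cox model with coefficient $(1+\eta/\log n)\beta$ and a $C^\infty$ baseline hazard between $1/2$ and $2$.*
- *Its copula has a positive $C^\infty$ density on the open square.*
- *The two laws of the sample are within $O(1/n)$ in total variation.*

*Hence, under one of the two models, any estimator of the coefficient errs by at least $\eta|\beta|/(2\log n)$ with probability at least $1/2-o(1)$.*

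### 2.5 Separating the two misspecifications

To check the marginal model, let $\Delta_{1n}$ be the $L^2(\mathcal W\times\mathcal K)$ norm of

$$U_n(t,d,z)=\frac1n\sum_iY_i(d)\big[N_i(t)-\hat H\{\hat\Lambda(t|Z_i),\hat S_D(d|Z_i)\}\big]1(Z_i\le z),$$

where $\mathcal K$ is a box containing $\mathcal Z$ in its interior. Let $\Delta_{1n}^*$ be the norm of $U_n^*-U_n$, where $U_n^*$ is computed from the half sample.

To check a family $\mathfrak C$ of copulas, let $\mathcal H(\mathfrak C)$ consist of the functions $1-\mathbb C'\{u(x),v\}/v$, with $\mathbb C'\in\mathfrak C$ and $u$ any nonincreasing map into $[0,1]$. Write $\|f\|_n^2=n^{-1}\sum_i\int_{\mathcal W}Y_i(d)f(t,d,Z_i)^2$, and put

$$\Delta_{2n}=\inf_{H\in\mathcal H(\mathfrak C)}\|(\hat H-H)(\hat\Lambda,\hat S_D)\|_n,\qquad \Delta^*_{2n}=\|(\hat H^*-\hat H)(\hat\Lambda,\hat S_D)\|_n.$$

Let $c_{jn}$ be the conditional $(1-\alpha_0)$-quantile of $\Delta_{jn}^*$, and fix any $\eta_0>0$. Test $j$ rejects when $\Delta_{jn}>\min(c_{jn}+\eta_0n^{-1/2},\,n^{-1/3})$.

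**Theorem 5.**

*(i) Under the conditions of Theorem 3, Test 1 has asymptotic level at most $\alpha_0$, whatever the copula and the link. If $Z$ is bounded and (A1), (C3) and (C4) hold, but no $\theta\in\Theta$ satisfies (3) almost everywhere on $\mathcal W$, then its power tends to one.*

*(ii) Under the conditions of Theorem 3, Test 2 has asymptotic level at most $\alpha_0$ when $\mathbb C\in\mathfrak C$, whatever the link. Its power tends to one when $H^0$ has positive $L^2(\mu)$ distance from $\mathcal H(\mathfrak C)$.*

*(iii) Assume (A1)–(A3) and (C1). Let $\varphi$ be $C^1$ with compact support in $(0,\infty)$. For small $|\epsilon|$, the marginal with link $G+\epsilon\varphi$ is compatible. Hence a test of the link $G+\epsilon\varphi$ that is valid for every copula has power at most its level at the true model.*

**Remark 2.** If $\mathfrak C$ is closed under uniform convergence, the distance in (ii) is attained, by Helly's theorem and the compactness of the set of copulas. Test 2 is then consistent unless some member of $\mathfrak C$ reproduces (3) on $\mathcal W$ with some link. The cross-ratio of Oakes (1989) is unaffected by the link. It is constant for Clayton copulas and nonconstant for Gumbel copulas with $\alpha>1$. So the two families compared by ACZ are separated even when the link is wrong.

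## 3 Numerical illustration

We evaluate the identification bounds exactly in the Gumbel design of ACZ. Both marginals are Cox models with baseline $t/3$, the covariate support is $[0,2]\times\{0,1\}$, and $\beta_D=(0.2,0)^\top$. Put $\sigma=\max_z(\beta-\beta_D)^\top z$ and $\lambda=(1+e^{-\alpha\sigma})^{1/\alpha}$. Then $B=-e^\sigma\log V$, and

$$F_+(x)=1-e^{-\lambda x},\qquad F_-(x)=\lambda^{-\alpha}F_+(x).$$

At the maximizing $z$, these are the two probabilities in (4), with $x=\Lambda(t|z)$. So (4) holds. By Corollary 1, every compatible Cox marginal has the true $\beta$ and baseline $aR$.

Letting $x\downarrow0$ in $F_-(x)\le1-e^{-ax}\le F_+(x)$ gives $\lambda^{1-\alpha}\le a\le\lambda$. By Theorem 1(iii), every $a\in[\lambda^{1-\alpha},\lambda)$ occurs for some copula.

| Kendall's $\tau$ | $\alpha$ | $\beta=(1,1)^\top$ | $\beta=(1,0.5)^\top$ |
|---|---|---|---|
| 0.4 | 5/3 | 0.9948 to 1.0079 | 0.9882 to 1.0180 |
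| 0.6 | 5/2 | 0.9991 to 1.0006 | 0.9969 to 1.0021 |
| 0.8 | 5 | within $2\times10^{-6}$ of 1 | within $3\times10^{-5}$ of 1 |

*Table 1. Sharp range of the factor $a$ over all copulas.*

In these designs, the observed law determines the cumulative hazard of $T$ to within 2% without any copula model. These are population bounds and do not describe sampling error.

## 4 Conclusions

This article removed the parametric copula from the semiparametric regression model for semi-competing risks. The key is that $D$ remains observable after $T$, so subjects can be compared at a common conditional quantile of $D$. With an updated covariate, all regression coefficients are then estimable at the $\sqrt n$ rate. With baseline covariates alone their ratios are, while fast estimation of their common scale requires further assumptions.

The results have limits. As in the main model of ACZ, the copula is the same for all covariate values, and a rejection by Test 1 may reflect a failure of this assumption. The estimator also needs a correct model for $D$ and one continuous covariate. We make no claim of efficiency. The criterion is not convex, and we have not studied its computation or its finite-sample behavior. Efficient weighting and covariates updated at random times are natural next problems.

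---

# Supplement

Throughout, $K$ is a finite constant that may change between lines, $\mathbb P_n$ is the sample average, and VW denotes van der Vaart and Wellner (1996).

## S1 Proof of Theorem 1 and Corollary 1

### S1.1 Proof of Theorem 1

*Part (i).* For $t\le d<\xi$,

$$\mathbb P(X>t,C>d|Z)=\mathbb P(A>d|Z)\,\mathbb P(T>t,D>d|Z).$$

So if $\tilde S$ is compatible, with copula $\tilde{\mathbb C}$, the two joint survival functions agree for $t\le d<\xi$. By continuity, they agree at every $z\in\mathcal Z$.

Fix $v$ and put $k(u)=1-\tilde{\mathbb C}(1-u,v)/v$. If $S_D(\xi|z)<v$, then

$$k\{1-\tilde S(t|z)\}=H\{\Lambda(t|z),v\},\qquad 0\le t\le S_D^{-1}(v|z).$$

The right side increases strictly in $t$, while $1-\tilde S(t|z)$ runs through an interval starting at zero. Thus $k$ is strictly increasing on each of these nested intervals, and so on their union. Take $F_v=k^{-1}\circ H(\cdot,v)$.

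*Part (ii).* The map $\bar\Lambda$ is a continuous decreasing bijection from $(0,1)$ to $(0,\infty)$. If $\xi=\infty$, then $F_v$ is defined on $[0,\bar\Lambda(v)]$, and $F_{v'}$ extends it for $v'<v$. Letting $v\downarrow0$ defines $F$.

Let $\tilde T$ be the event time in the second model, and let $\tilde L=\Lambda(\tilde T|Z)$. Then $\tilde L$ has distribution function $F$, and the law of $(\tilde L,B)$ given $Z$ does not depend on $Z$. Using the $z$ that attains $\bar\Lambda(v)=y$, we get

$$\mathbb P(\tilde L>x,B>y)=\mathbb P(L>x,B>y),\qquad x\le y.$$

The two laws therefore agree on $\{x<y\}$. Hence $F(x)-F_-(x)=\mathbb P(B\le\tilde L\le x)$ is nondecreasing, and $F(x)\le\mathbb P(\tilde L\wedge B\le x)=F_+(x)$.

*Part (iii).* By (A3), $\mathbb P(L=B)=0$, so $(F_+-F_-)(x)=\mathbb P(B\le x,L>B)$. Both $F_+-F_-$ and $F-F_-$ are continuous subdistribution functions with total mass $\mathbb P(L>B)$. Define

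$$\tilde L=\begin{cases}L,&L<B,\\ (F-F_-)^{-1}\{(F_+-F_-)(B)\},&L>B.\end{cases}$$

By the quantile transformation, $\tilde L$ has distribution function $F$. Since $F<F_+$, we have $\tilde L>B$ on $\{L>B\}$.

Put $\tilde T=\Lambda^{-1}(\tilde L|Z)$. On $\{L<B\}$, $\tilde T=T$. On $\{L>B\}$, both times exceed $D$, because $B\ge\Lambda(D|Z)$. The observed data are thus unchanged, and the law of $(1-F(\tilde L),V)$ is the required copula. ∎

### S1.2 Proof of Corollary 1

Take $v\in(\max_zS_D(\xi|z),1)$. By Theorem 1(i), there is a continuous, strictly increasing $\phi$ with

$$\phi\{e^{\beta^\top z}R(t)\}=e^{\tilde\beta^\top z}\tilde R(t)$$

for all $z$ and all small $t$. For any difference $\zeta=z-z'$ of support points and small $x$, it follows that $\phi(e^{\beta^\top\zeta}x)=e^{\tilde\beta^\top\zeta}\phi(x)$. So $\beta^\top\zeta$ and $\tilde\beta^\top\zeta$ have the same sign or both vanish.

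If they are nonzero, iteration and monotonicity give $\phi(x)\asymp x^c$ as $x\downarrow0$, where $c=\tilde\beta^\top\zeta/\beta^\top\zeta$. Thus $c$ does not depend on $\zeta$. The differences span $\mathbb R^p$, so $\tilde\beta=c\beta$. This proves (i).

For (ii), we may assume $\beta\ne0$. Let $p_1(t)\le p_2(t)$ be the two probabilities in (4). They are the same in both models, and both $1-S_T(t|z)$ and $1-\tilde S(t|z)$ lie between them. These two quantities have exact orders $R(t)$ and $R(t)^c$. Along a sequence attaining the limit in (4), both $\log R(t)/\log p_1(t)$ and $c\log R(t)/\log p_1(t)$ tend to one. So $c=1$.

Finally, fix $t\in(0,\xi)$, an interior point $z$ of the segment, and $v\in(S_D(\xi|z),S_D(t|z))$. For $t'$ near $t$, choose $z'$ near $z$ on the segment with $\Lambda(t'|z')=\Lambda(t|z)$. Theorem 1(i) gives $\tilde S(t'|z')=\tilde S(t|z)$, which means $\tilde R(t')/R(t')=\tilde R(t)/R(t)$. The ratio is locally constant, hence constant. ∎

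## S2 Proof of Theorem 2

Write $\langle f,g\rangle=\mathbb E\int_{\mathcal W}Yfg$, with norm $\|\cdot\|$, and let $\langle\cdot,\cdot\rangle_n$ be its sample version. Put $m_\theta=H(\Lambda_{\beta,R},S_D)$, $m_0=m_{\theta^0}$ and $\varepsilon=N-m_0$. By (3), $\mathbb E(Y\varepsilon|Z)=0$.

Let $w_j=\exp(\beta^{0\top}Z_j)$, and call $(s_j,s_{j+1}]\cap[t_0,t_1]$ *period $j$*. A dot denotes differentiation in $t$.

**Lemma S1.** *In Case U, there is a period on which $\log\Lambda^0(t|Z)$ is not almost everywhere the sum of a function of $t$ and a function of $Z$.*

*Proof.* On period $j$,

$$\Lambda^0(t|Z)=w_j\{l_j+R^0(t)-R^0(s_j)\},\qquad l_j=\Lambda^0(s_j|Z)/w_j.$$

The ratio of its values at two distinct times is a strictly monotone function of $l_j$. If the lemma failed, every $l_j$ would therefore be nonrandom. For $j\ge1$,

$$w_jl_j=w_{j-1}\{l_{j-1}+R^0(s_j)-R^0(s_{j-1})\}>0.$$

So every $w_j/w_{j-1}$ would be nonrandom, contrary to Case U. ∎

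**Lemma S2.** *If $\theta\in\Theta$ and $\|m_\theta-m_0\|=0$, then $\beta=\beta^0$, $R=R^0$, and $H=H^0$ on $\mathcal R$.*

*Proof.* Write $\Lambda_\theta=\Lambda_{\beta,R}$. By continuity,

$$H\{\Lambda_\theta(t|z),v\}=H^0\{\Lambda^0(t|z),v\}$$

for all $z\in\mathcal Z$, $t\in[t_0,t_1]$ and $v\in[S_D(\xi|z),S_D(t|z)]$. By (C2), $\mathcal Z$ contains $I\times\{z^\circ\}$ for each $z^\circ$ in the support of $Z^\circ$.

Hold $v$ fixed in the interior of its range, and differentiate in the first covariate and in $t$. This gives

$$\partial_xH\cdot\beta_1\Lambda_\theta=\partial_xH^0\cdot\beta^0_1\Lambda^0\neq0,\qquad \partial_xH\cdot\dot\Lambda_\theta=\partial_xH^0\cdot\dot\Lambda^0\quad\text{for a.e. }t.$$

Hence $\partial_t\log\Lambda_\theta=c\,\partial_t\log\Lambda^0$, where $c=\beta_1/\beta_1^0\neq0$. Monotonicity gives $c>0$. Both indices depend on $W$ only through an exponential factor, so $\Lambda_\theta=k(z^\circ)(\Lambda^0)^c$ on $[t_0,t_1]\times\mathcal Z$.

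Fix $(x_0,v_0)\in\mathcal O$. For $x$ near $x_0$, we have $H\{k(z^\circ)x^c,v_0\}=H^0(x,v_0)$. The nondecreasing function $H(\cdot,v_0)$ is thus strictly increasing near $k(z^\circ)x_0^c$, and takes the value $H^0(x_0,v_0)$ only there. So $k$ is constant.

In Case F, the normalization gives $c=1$. In either case, differentiating $\Lambda_\theta=k(\Lambda^0)^c$ on period $j$ gives

$$(\beta-\beta^0)^\top Z_j+\log(\dot R/\dot R^0)=\log(kc)+(c-1)\log\Lambda^0.$$

In Case U, Lemma S1 then forces $c=1$. So each $(\beta-\beta^0)^\top Z_j$ is constant, and (C2) gives $\beta=\beta^0$. It follows that $R=kR^0$, and $k=1$ by the normalization of $R$. Therefore $H=H^0$ on $\mathcal R$. ∎

We now prove Theorem 2. By the Arzelà–Ascoli theorem, $\Theta$ is compact under convergence of $\beta$, uniform convergence of $R$, and locally uniform convergence of $H$ and its first two derivatives. The map $\theta\mapsto m_\theta$ is continuous into the supremum norm. The uniform law of large numbers and (C4) give

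$$\sup_\Theta\big|Q_n(\theta)-\|\varepsilon\|^2-\|m_\theta-m_0\|^2\big|\to0\quad\text{in probability}.$$

Thus $\hat\theta$ approaches the set described in Lemma S2. Since $\mathcal R$ is the closure of its interior, every $H$ in that set also shares its first two derivatives with $H^0$ on $\mathcal R$. ∎

## S3 Proof of Theorem 3

### S3.1 Linearization

Let $\mathcal L$ be the space of functions that equal

$$\ell(t,Z)=w_jf(t)-\sum_{i=1}^j(w_i-w_{i-1})r_i\tag{S1}$$

on period $j$, where $r\in\mathbb R^m$, $f\in L^2[t_0,t_1]$, and $f$ integrates to zero over period $0$.

The map $f\mapsto w_jf$ is bounded below in $\|\cdot\|$, and the sum in (S1) ranges over a finite-dimensional space. So $\mathcal L$ is closed. By the open mapping theorem, each $\ell\in\mathcal L$ has a representation with $\|f\|_{L^2}+|r|\le K\|\ell\|$.

Let $\mathbb H$ be the Hilbert space of $h=(b,\ell,g)\in\mathbb R^p\times\mathcal L\times L^2(\mu)$, with $b_1=0$ in Case F. Its norm is $|h|$ and its inner product is $(\cdot,\cdot)$. For $\theta\in\Theta$, put

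$$h_\theta=(\beta-\beta^0,\ \Lambda_{\beta^0,R}-\Lambda^0,\ H-H^0)\in\mathbb H.$$

Its middle entry is (S1) with $f=R-R^0$ and $r_i=f(s_i)$. Define

$$J_\theta=\int_0^1(\partial_\beta\Lambda)_{\beta^0+s(\beta-\beta^0),R}\,ds,\qquad \kappa_\theta=\int_0^1\partial_xH\{\Lambda^0+s(\Lambda_\theta-\Lambda^0),S_D\}\,ds,$$

$$\nu_\theta=\partial_vH(\Lambda_\theta,S_D),\qquad \mathcal A_\theta h=g(\Lambda^0,S_D)+\kappa_\theta(\ell+b^\top J_\theta).$$

Then $m_\theta-m_0=\mathcal A_\theta h_\theta$ exactly. At $\theta=\theta^0$ we write $J_0,\kappa_0,\nu_0$ and $\mathcal A$.

**Lemma S3.** *There is $\rho(Z)$ with $\mathbb E\rho^2<\infty$ such that, almost surely, for all $h\in\mathbb H$,*

$$\int_{\mathcal W}\{|b|+|\ell|+|g(\Lambda^0,S_D)|\}\le\rho(Z)|h|.$$

*Proof.* The first two terms contribute at most $K|h|$, by (S1). Let $p_Z$ be the density of the image of Lebesgue measure on $\mathcal W$ under $(t,d)\mapsto(\Lambda^0,S_D)$. By (C1) and (C3), $p_Z\le K$, and the density of $\mu$, also written $\mu$, is at least $K^{-1}\mathbb Ep_Z$. By the Cauchy–Schwarz inequality,

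$$\int|g|p_Z\le|h|\Big(\int p_Z^2/\mu\Big)^{1/2},\qquad \mathbb E\int p_Z^2/\mu\le K\,\mathrm{Leb}(\mathcal R)<\infty,$$

with the convention $0/0=0$. ∎

**Lemma S4.** *There is $c_0>0$ such that $\|\mathcal Ah\|\ge c_0|h|$ for all $h\in\mathbb H$.*

*Proof.* Put $\gamma=g/\partial_xH^0$, so that

$$\mathcal Ah/\kappa_0=\gamma(\Lambda^0,S_D)+\ell+b^\top J_0.$$

The factor $\kappa_0$ is bounded above and away from zero.

*Injectivity.* Suppose $\mathcal Ah=0$, and put $c=b_1/\beta_1^0$. The first coordinate of $J_0$ is $W\Lambda^0$. Its other coordinates, as well as $\ell$ and $\Lambda^0$, depend on $W$ only through the factor $e^{\beta_1^0W}$. Therefore

$$k(t,Z^\circ):=(\ell+b^\top J_0)/\Lambda^0-c\log\Lambda^0$$

does not depend on $W$. Since $\mathcal Ah=0$, it equals $\Gamma(\Lambda^0,S_D)$ almost everywhere, where $\Gamma(x,v)=-\gamma(x,v)/x-c\log x$.

Fix $z^\circ$ outside a null set. For $w\in I$ and $(t,d)$ in the interior of $\mathcal W$, the map $(t,w,d)\mapsto(t,\Lambda^0,S_D)$ is a homeomorphism onto an open set. It preserves null sets, by (C3) and Fubini's theorem. On each box in that open set, a function of $t$ agrees almost everywhere with a function of $(x,v)$, so both are constant. Thus $k(\cdot,z^\circ)$ is almost everywhere equal to a constant.

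That constant equals $\Gamma$ almost everywhere on $\mathcal O$, so it does not depend on $z^\circ$. We obtain

$$\ell+b^\top J_0=\Lambda^0(c\log\Lambda^0+k).$$

By (S1), $f$ then has a Lipschitz version on each period. Differentiating on period $j$ and dividing by $w_j\dot R^0$ gives

$$\dot f/\dot R^0+b^\top Z_j=c\log\Lambda^0+c+k.$$

Now $c=0$, by definition in Case F and by Lemma S1 in Case U. Each $b^\top Z_j$ is then constant, so $b=0$ and $\ell=k\Lambda^0$. On period $0$ this says $f=kR^0$, and the zero integral forces $k=0$. Hence $\ell=0$ and $g=0$.

*Compactness.* Suppose $|h_n|=1$ and $\mathcal Ah_n\to0$. Let $P^\dagger$ be the law under which $W$, $d$ and $Z^\circ$ are independent, $W$ is uniform on $I$, $d$ is uniform on $[t_1,\xi]$, and $Z^\circ$ has its true law. By (C2) and (C3), $dt\times P^\dagger$ is at most $K$ times the measure defining $\|\cdot\|$.

Under $P^\dagger$, $\Lambda^0(t|Z)$ has a bounded density, and so does $S_D(d|Z)$ given $Z$. The pair thus has a density $k_t\le K$, and $\int k_t\,dt\le K\mu$. Consider the operator $\gamma\mapsto(t\mapsto\int\gamma k_t)$ from $L^2(\mu)$ to $L^2[t_0,t_1]$. Its squared Hilbert–Schmidt norm is

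$$\iint k_t^2/\mu\le K\,\mathrm{Leb}(\mathcal R),$$

so it is compact.

Represent $\ell_n$ by a bounded sequence $(f_n,r_n)$. Along a subsequence, $b_n$ and $r_n$ converge, and $\int\gamma_nk_t$ converges in $L^2[t_0,t_1]$. Averaging $\mathcal Ah_n/\kappa_0\to0$ under $P^\dagger$ shows that $f_n\int w_j\,dP^\dagger$ converges in $L^2$ on each period $j$. So $f_n$ converges, then $\ell_n$, and then $g_n$. The limit $h$ has $|h|=1$ and $\mathcal Ah=0$, contradicting injectivity. ∎

### S3.2 A maximal inequality

Let $\mathrm{dist}(\theta,\theta')$ be the supremum distance on $\mathcal W\times\mathcal Z$ between $(m_\theta,J_\theta,\kappa_\theta,\nu_\theta)$ and $(m_{\theta'},J_{\theta'},\kappa_{\theta'},\nu_{\theta'})$. It is at most

$$K\{|\beta-\beta'|+\|R-R'\|_\infty+\|H-H'\|_{C^1}\},$$

where the last norm is over a fixed bounded rectangle. The $\epsilon$-entropy of $\Theta$ under $\mathrm{dist}$ is therefore at most $K/\epsilon$ (VW, Theorem 2.7.1). Convergence to $\theta^0$ in the sense of Theorem 2 implies convergence under $\mathrm{dist}$.

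**Lemma S5.** *Let $\zeta_\theta$ be functions of one observation with values in a separable Hilbert space. Suppose $|\zeta_\theta-\zeta_{\theta'}|\le\bar\rho\,\mathrm{dist}(\theta,\theta')$ with $\mathbb E\bar\rho^2<\infty$. Then*

$$\mathbb E\sup_{\mathrm{dist}(\theta,\theta^0)\le\epsilon}\sqrt n\,|(\mathbb P_n-\mathbb E)(\zeta_\theta-\zeta_{\theta^0})|\le K\sqrt\epsilon.$$

*Proof.* Symmetrize with independent random signs $\sigma_i$. For fixed vectors $x_i$ in a Hilbert space,

$$\mathbb P\Big(\big|\sum\sigma_ix_i\big|>s\Big)\le2\exp\Big\{-s^2\Big/\Big(2\sum|x_i|^2\Big)\Big\}$$

(Pinelis, 1994, Theorem 3.5). By the triangle inequality, given the data, the norm of the symmetrized process has sub-Gaussian increments for the metric $(\mathbb P_n\bar\rho^2)^{1/2}\mathrm{dist}$. The entropy integral (VW, Corollary 2.2.8) gives the bound $K\int_0^\epsilon s^{-1/2}ds$. ∎

### S3.3 Expansion of the criterion

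Let $\theta=\theta_n\in\Theta$ be any random sequence converging to $\theta^0$ in the sense of Theorem 2, and write $h=h_\theta$. Put $e_\theta=H(\Lambda_\theta,\hat S_D)-m_\theta$ and $e_0=e_{\theta^0}$. A second-order Taylor expansion and (C4) give, uniformly,

$$e_\theta=\nu_0q^\top\hat\delta+o_p(n^{-1/2}),\qquad e_\theta-e_0=(\nu_\theta-\nu_0)q^\top\hat\delta+o_p(n^{-1}).\tag{S2}$$

The second relation uses the convergence of the second derivatives of $H$. Expanding the square,

$$\begin{aligned}Q_n(\theta)-Q_n(\theta^0)={}&\langle m_\theta-m_0-2\varepsilon,\mathcal A_\theta h\rangle_n+2\langle\mathcal A_\theta h,e_\theta\rangle_n\\&-2\langle\varepsilon,e_\theta-e_0\rangle_n+(\|e_\theta\|_n^2-\|e_0\|_n^2).\end{aligned}$$

*First term.* Let $\zeta_\theta$ and $\chi$ be the random elements of $\mathbb H$ that represent the linear functionals

$$h'\mapsto\int_{\mathcal W}Y(m_\theta-m_0-2\varepsilon)\mathcal A_\theta h'\qquad\text{and}\qquad h'\mapsto\int_{\mathcal W}Y\varepsilon\,\mathcal Ah'.$$

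By Lemma S3, they exist and are square integrable, and $\zeta_\theta$ satisfies the hypothesis of Lemma S5. Also $\zeta_{\theta^0}=-2\chi$, $\mathbb E\chi=0$, and $(\mathbb E\zeta_\theta,h_\theta)=\|\mathcal A_\theta h_\theta\|^2$. Since $\mathcal A_\theta\to\mathcal A$ in operator norm, the first term is

$$(\mathbb P_n\zeta_\theta,h)=\|\mathcal Ah\|^2-2(\mathbb P_n\chi,h)+o_p(|h|^2+n^{-1/2}|h|).$$

*Second term.* By Lemma S3 and (S2), it equals $2\langle\mathcal Ah,\nu_0q^\top\hat\delta\rangle_n+o_p(n^{-1/2}|h|)$. For a fixed bounded function $\delta$, the law of large numbers in $\mathbb H$ gives

$$\sup_{|h'|\le1}\big|\langle\mathcal Ah',\nu_0q^\top\delta\rangle_n-\langle\mathcal Ah',\nu_0q^\top\delta\rangle\big|=o_p(1).$$

This supremum is Lipschitz in $\delta$ for the supremum norm, with an $O_p(1)$ constant. By asymptotic tightness, it is also $o_p(1)$ at $\delta=\sqrt n\hat\delta$. The second term is therefore

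$$2\langle\mathcal Ah,\nu_0q^\top\mathbb P_n\psi\rangle+o_p(n^{-1/2}|h|).$$

*Third and fourth terms.* Apply Lemma S5 to $Y\varepsilon(\nu_\theta-\nu_0)q$, viewed as a random vector function in $L^2(\mathcal W)$. It has mean zero and vanishes at $\theta^0$, so its sample average has norm $o_p(n^{-1/2})$. Because $\hat\delta$ does not depend on $Z$, (S2) shows that the third term is $o_p(n^{-1})$. The fourth is $o_p(n^{-1})$ directly from (S2).

By Lemma S4, $\mathcal A^*\mathcal A$ has a bounded inverse. Define

$$\Psi_i=(\mathcal A^*\mathcal A)^{-1}\{\chi_i-\mathcal A^*(\nu_0q^\top\psi_i)\},$$

where $\nu_0q^\top\psi_i$ is the function $(t,d,z)\mapsto\nu_0(t,d,z)q(d,z)^\top\psi_i(d)$. Then $\mathbb E\Psi_i=0$ and $\mathbb E|\Psi_i|^2<\infty$. Collecting the four terms,

$$Q_n(\theta)-Q_n(\theta^0)=\|\mathcal A(h-\mathbb P_n\Psi)\|^2-\|\mathcal A\mathbb P_n\Psi\|^2+o_p(|h|^2+n^{-1}).\tag{S3}$$

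### S3.4 Completion of the proof

At $\hat\theta$, the left side of (S3) is nonpositive. Lemma S4 then gives $|\hat h|=O_p(n^{-1/2})$, where $\hat h=h_{\hat\theta}$. The constraints defining $\Theta$ may be active, so we compare $\hat\theta$ with feasible directions, as in Geyer (1994).

Call $h=(b,\ell,g)$ *smooth* if $g\in C_c^\infty(\mathbb R^2)$ and $\ell$ has a representation with $f\in C^\infty$ and $r_i=f(s_i)$. Smooth directions are dense in $\mathbb H$, because the values $f(s_i)$ can be set by changes of arbitrarily small $L^2$ norm that preserve the zero integral.

For a smooth $h$, the point $\theta^0+n^{-1/2}(b,f,g)$ lies in $\Theta$ for large $n$. This follows from (C5) and the positivity of $R^0$, $\dot R^0$ and $\partial_xH^0$. Its value of $h_\theta$ is $n^{-1/2}h$.

The sequence $\sqrt n\,\mathbb P_n\Psi$ is tight in $\mathbb H$. Given $\epsilon>0$, there are finitely many smooth directions such that, with probability at least $1-\epsilon$, one of them is within $\epsilon$ of $\sqrt n\,\mathbb P_n\Psi$. Comparing $\hat\theta$ with the corresponding points through (S3) gives, on that event,

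$$n\|\mathcal A(\hat h-\mathbb P_n\Psi)\|^2\le K\epsilon^2+o_p(1).$$

Since $\epsilon$ is arbitrary, Lemma S4 yields $\hat h=\mathbb P_n\Psi+o_p(n^{-1/2})$.

Finally, $\hat\Lambda-\Lambda^0=\hat\ell+\hat b^\top J_0+o_p(n^{-1/2})$. Writing $\Psi_i=(\Psi_i^b,\Psi_i^\ell,\Psi_i^g)$, the stated expansion holds with

$$\Phi_i=(\Psi_i^b,\ \Psi_i^\ell+J_0^\top\Psi_i^b,\ \Psi_i^g).$$

The central limit theorem in a separable Hilbert space completes the proof. ∎

## S4 Proof of Theorem 4

With $\sigma=\max_z(\beta-\beta_D)^\top z$, the pair $(L,B)$ has joint survival function $e^{-r}$, where $r(x,y)=\{x^\alpha+(e^{-\sigma}y)^\alpha\}^{1/\alpha}$. Its density is $f=e^{-r}(r_xr_y-r_{xy})$. The function $-r_{xy}$ is positive and homogeneous of degree $-1$.

Put $M_0=\max_ze^{|\beta^\top z|}$ and $\bar x=M_0\xi$. Then $f\ge1/(Kx)$ on the cone

$$\mathcal C=\{(x,y):0<x\le2\bar x,\ x/3\le y\le2x/3\}.$$

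Choose smooth functions $\omega_n$ with uniformly bounded derivatives such that $\omega_n(s)=s$ on $[-2\log n,\log\bar x]$, $\omega_n$ is constant for $s\le-2\log n-1$, and $\omega_n=0$ for $s\ge\log(2\bar x)$. Put

$$c_n=1+\frac{\eta}{\log n},\qquad \phi_n(x)=x\exp\{(c_n-1)\omega_n(\log x)\},\qquad \Upsilon_n(x)=e^{-x}-e^{-\phi_n(x)}.$$

Then $\phi_n(x)=x^{c_n}$ on $[n^{-2},\bar x]$, and $\Upsilon_n$ vanishes beyond $2\bar x$. For $\eta\le1$, we have $|\phi_n'-1|\le K\eta$, $|\Upsilon_n'|\le K\eta$ and $|\Upsilon_n(x)|\le K\eta x$.

Let $k$ be a smooth probability density supported in $[1/3,2/3]$, and define

$$p_n(x,y)=\partial_x\{\Upsilon_n(x)\,k(y/x)/x\}.$$

This function is supported in $\mathcal C$ and satisfies

$$|p_n|\le K\eta/x,\qquad \int p_n\,dx=0,\qquad \int p_n\,dy=\Upsilon_n'(x).$$

For small $\eta$, $f+p_n$ is therefore a smooth positive density. Let $(\tilde L,B)$ have this density, independently of $(Z,A)$. The law of $B$ is unchanged, the density is unchanged on $\{x\le y\}$, and $\phi_n(\tilde L)$ is standard exponential. Consequently, the event time $T'=e^{-\beta^\top Z}\tilde L$ produces the original law of the observed data.

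Define $\tilde T$ by

$$e^{c_n\beta^\top Z}\phi_n(\tilde T)=\phi_n(\tilde L).$$

It follows a Cox model with coefficient $c_n\beta$ and baseline hazard $\phi_n'$, which lies in $[1/2,2]$ for small $\eta$. Its survival copula with $D$ is that of $(\tilde L,B)$.

For $t\in[M_0n^{-2},\xi]$ and all $z$, we have $e^{c_n\beta^\top z}\phi_n(t)=\phi_n(e^{\beta^\top z}t)$. So unless $\tilde L<M_0^2n^{-2}$, either $\tilde T=T'$ or both exceed $\xi$. The exceptional event has probability $O(n^{-2})$ for each subject, which gives the total variation bound.

The two coefficients are $\eta|\beta|/\log n$ apart. No estimate is within less than half this distance of both, and the last claim follows. ∎

## S5 Proof of Theorem 5

*Half sampling.* Suppose a Hilbert-valued statistic has the expansion $\mathbb P_n\Phi+o_p(n^{-1/2})$ about its limit, with $\Phi$ centered and square integrable. The half sample is an independent and identically distributed sample whose size is independent of the data and equals $n/2+O_p(\sqrt n)$. The same expansion therefore applies to it.

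The half-sample statistic minus the full-sample statistic is thus

$$n^{-1}\sum_i\sigma_i\Phi_i+o_p(n^{-1/2}),$$

where $\sigma_i=\pm1$ records whether subject $i$ is retained. By the conditional multiplier central limit theorem (VW, Theorem 2.9.6), its conditional law, scaled by $\sqrt n$, converges in probability to the same Gaussian limit.

Now let $c_\infty$ be the $(1-\alpha_0)$-quantile of the norm of that limit. If $\sqrt n\Delta_{jn}^*$ converges conditionally to this norm, then $\sqrt nc_{jn}\ge c_\infty-\eta_0/2$ with probability tending to one. This gives asymptotic level at most $\alpha_0$ whenever $\sqrt n\Delta_{jn}$ is bounded above by a sequence converging weakly to the same norm.

*Part (i).* With $1_z=1(Z\le z)$,

$$U_n=\mathbb P_nY\varepsilon1_z-\mathbb P_nY(m_{\hat\theta}-m_0)1_z-\mathbb P_nYe_{\hat\theta}1_z.$$

By Lemma S5 in $L^2(\mathcal W\times\mathcal K)$, the second average is the bounded linear map $h\mapsto\mathbb E(Y\mathcal Ah\,1_z)$ evaluated at $\hat h$, plus $o_p(n^{-1/2})$. By (S2) and the law of large numbers, the third is $\mathbb E(Y\nu_0q1_z)^\top\hat\delta+o_p(n^{-1/2})$. So $U_n$ is asymptotically linear with limit zero, and the claim about the level follows.

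Under the alternative, the norm of $\mathbb E\{Y(N-m_\theta)1_z\}$ is continuous and nonzero on the compact set $\Theta$. By the uniform law of large numbers and (C4), $\Delta_{1n}$ stays bounded away from zero with probability tending to one. The critical value is at most $n^{-1/3}$, so the test is consistent.

*Part (ii).* Let $g$ be $\hat H-H^0$ or $\hat H^*-\hat H$. Both $g$ and its gradient tend to zero uniformly on $\mathcal R$, and the gradient is Lipschitz. Also $\|\hat\Lambda-\Lambda^0\|_n\le K|\hat h|$, by (S1). Hence

$$\|g(\hat\Lambda,\hat S_D)-g(\Lambda^0,S_D)\|_n=o_p(n^{-1/2}).$$

Let $\mu_n$ be the sample version of the density $\mu$. As in Lemma S3, $\mathbb E\int(\mu_n-\mu)^2/\mu\le K/n$. Therefore

$$\Big|\int g^2(\mu_n-\mu)\Big|\le\sup_{\mathcal R}|g|\cdot\|g\|_{L^2(\mu)}\Big\{\int(\mu_n-\mu)^2/\mu\Big\}^{1/2}=o_p(n^{-1}).$$

It follows that $\|g(\hat\Lambda,\hat S_D)\|_n=\|g\|_{L^2(\mu)}+o_p(n^{-1/2})$.

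If $\mathbb C\in\mathfrak C$, then $H^0$ agrees near $\mathcal R$ with a member of $\mathcal H(\mathfrak C)$. Thus $\Delta_{2n}\le\|\hat H-H^0\|_{L^2(\mu)}+o_p(n^{-1/2})$, and the claim about the level follows from Theorem 3.

For consistency, note that the image of the sample measure under $(\hat\Lambda,\hat S_D)$ converges weakly in probability to $\mu$, which has a bounded density. Near $\mathcal R$, the members of $\mathcal H(\mathfrak C)$ are bounded, monotone in $x$, and uniformly Lipschitz in $v$. On a grid of mesh $\epsilon$, their oscillations over the cells sum to $O(1/\epsilon)$, while each cell has $\mu$-mass $O(\epsilon^2)$.

The integrals of $(\hat H-H)^2$ therefore converge uniformly over $\mathcal H(\mathfrak C)$. So $\Delta_{2n}$ tends to the $L^2(\mu)$ distance from $H^0$ to $\mathcal H(\mathfrak C)$, and the test rejects with probability tending to one when that distance is positive.

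*Part (iii).* Let $F^0=1-e^{-G}$. Under (C1), the function $F^0-F_-$ has derivative

$$(F^0)'(x)\,\big[1-\partial_1\mathbb C\{e^{-G(x)},\bar\Lambda^{-1}(x)\}\big],$$

which is continuous and positive on $(0,\infty)$. The difference $F_+(x)-F^0(x)=\mathbb P(B\le x<L)$ is also continuous and positive there.

The function $F=1-e^{-G-\epsilon\varphi}$ differs from $F^0$ only on a compact subset of $(0,\infty)$, and by $O(\epsilon)$ in $C^1$. For small $|\epsilon|$, it therefore satisfies the conditions of Theorem 1(iii). The true law of the data is then also generated by the link $G+\epsilon\varphi$ with some copula, so a test that is valid for every copula rejects with probability at most its level. ∎
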